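# Minimum Width for Universal Approximation on the Whole Space with General Activations

Claude

*Autonomous unpublished manuscript*

**Abstract.** Park, Yun, Lee and Shin proved that ReLU networks are dense in $L^p(\mathbb R^{d_x},\mathbb R^{d_y})$ exactly when their width is at least $\max\{d_x+1,d_y\}$. Later exact results for other activations concern compact domains, and they do not transfer to the whole space. We prove that width $\max\{d_x+1,d_y\}$ suffices on the whole space for every non-affine, Lipschitz, piecewise $C^2$ activation that approaches asymptotes at a polynomial rate. This width is the exact minimum for all monotone activations in the class, including sigmoid, tanh, Softplus, ELU and Leaky-ReLU. It is also the exact minimum for GELU, SiLU and Mish, except when $d_x=d_y=1$, where width one suffices. The formula is not universal: for Hardswish and related activations, the minimum width is $\max\{d_x,d_y\}$.

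## 1 Introduction

A network with one hidden layer and a continuous nonpolynomial activation approximates every continuous function on a compact set, provided that its width may grow (Leshno et al., 1993). If the depth may grow instead, one can ask for the smallest width $w_{\min}$ at which networks remain universal. Park et al. (2021) answered this question for ReLU networks in $L^p(\mathbb R^{d_x},\mathbb R^{d_y})$. This paper treats the same space for general activations.

### 1.1 What has been established?

*Table 1: Minimum width for $L^p$ approximation, $1\le p<\infty$. Admissible activations are defined in Section 2.*

| Reference | Domain | Activation | Minimum width |
|---|---|---|---|
| Park et al. (2021) | $\mathbb R^{d_x}$ | ReLU | $\max\{d_x+1,d_y\}$ |
| Cai (2023) | compact | Leaky-ReLU | $\max\{d_x,d_y,2\}$ |
| Kim et al. (2024) | compact | ReLU-like† | $\max\{d_x,d_y,2\}$ |
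| Shin et al. (2025) | compact | squashable† | $\max\{d_x,d_y,2\}$ |
| **Theorem 1** | $\mathbb R^{d_x}$ | admissible | $\le\max\{d_x+1,d_y\}$ |
| **Theorem 1** | $\mathbb R^{d_x}$ | admissible and monotone, surjective or even | $\max\{d_x+1,d_y\}$ |
| **Theorem 2** | $\mathbb R^{d_x}$ | GELU, SiLU, Mish | $\max\{d_x+1,d_y\}$, but $1$ if $d_x=d_y=1$ |
| **Theorem 3** | $\mathbb R^{d_x}$ | Hardswish and its class | $\max\{d_x,d_y\}$ |

† The case $d_x=d_y=1$ is left open for non-monotone activations.

**The whole space.** Lu et al. (2017) and Kidger and Lyons (2020) bounded $w_{\min}$ for ReLU, and Park et al. (2021) determined it. To our knowledge, ReLU has remained the only standard activation whose minimum width on $\mathbb R^{d_x}$ is known. Wang and Qu (2022) and van Nuland (2024) study other activations on unbounded domains, with unrestricted width.

**Compact domains.** Cai (2023), Kim et al. (2024) and Shin et al. (2025) determined $w_{\min}$ on a cube for successively larger classes, the last containing all non-affine analytic functions. Width one is known to suffice for $d_x=d_y=1$ with a specially designed activation (Cai, 2023), or with a pair of leaky ReLUs of which one is non-monotone (Rochau et al., 2024). Uniform approximation has different thresholds (Hanin and Sellke, 2017; Hwang, 2025; Chu and Weinkove, 2026) and is not our subject.

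**Limitations of earlier methods.** The standard way to change the activation is to approximate each layer of a known network. On $\mathbb R^{d_x}$ this fails, since an arbitrarily small uniform error can have infinite $L^p$ norm. The failure is not only technical. The monotone activation $t+\sin t$ has minimum width $\max\{d_x,d_y,2\}$ on a cube by Shin et al. (2025), but no width makes it universal on $\mathbb R^{d_x}$ (Appendix B.1). The ReLU construction avoids the problem by vanishing outside a cube, which a nonzero analytic network cannot do.

### 1.2 Summary of results

- Theorem 1 extends the main theorem of Park et al. (2021) from ReLU to all monotone admissible activations. Its upper bound needs no monotonicity.
- Theorem 2 determines the minimum width for GELU, SiLU and Mish in all dimensions.
- Theorem 3 shows that Hardswish attains $\max\{d_x,d_y\}$, which no activation can improve. When $d_y\le d_x$, this is one neuron less than ReLU needs.
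- Theorem 4 proves universality at width one for a class of non-monotone activations. For GELU, SiLU, Mish and Hardswish, it also settles the compact-domain case left open by Kim et al. (2024) and Shin et al. (2025).

### 1.3 Organization

Section 2 fixes notation and Section 3 states the theorems. Sections 4 and 5 derive the upper and lower bounds from lemmas, which are proved in Appendices A and B.

## 2 Problem setup and notation

A *$\rho$ network* is a map $t_L\circ\rho\circ\cdots\circ\rho\circ t_1$, where the $t_\ell$ are affine and $\rho$ acts coordinatewise. It has *width $w$* if no hidden layer has more than $w$ neurons. A composition of networks of width $w$ has width $w$.

Fix $p\in[1,\infty)$. Let $w_{\min}$ be the least $w$ such that every function in $L^p(\mathbb R^{d_x},\mathbb R^{d_y})$ is an $L^p$ limit of $\rho$ networks of width $w$. We write $\mu$ for Lebesgue measure, and $n=d_x$ in proofs. A function *decays* if it is $O(|x|^{-\gamma})$ at infinity for some $\gamma>0$.

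**Definition 1.** An activation $\rho$ is *admissible* if it is Lipschitz, not affine, $C^2$ outside a finite set, and
$$\rho(t)=a_\pm t+b_\pm+O(|t|^{-\gamma})\qquad(t\to\pm\infty)$$
for some $a_\pm,b_\pm\in\mathbb R$ and $\gamma>0$.

Monotone examples include ReLU, Leaky-ReLU, ELU, SELU, Softplus, sigmoid, tanh, arctan, Softsign, Hardtanh and Softshrink. Non-monotone examples include $|t|$, $e^{-t^2}$ and
$$\mathrm{GELU}(t)=t\Phi(t),\qquad \mathrm{SiLU}(t)=\frac{t}{1+e^{-t}},\qquad \mathrm{Mish}(t)=t\tanh\log(1+e^t),$$
$$\mathrm{Hardswish}(t)=\tfrac t6\min\{\max\{t+3,0\},6\},$$
where $\Phi$ is the standard normal distribution function. Unless stated otherwise, $\rho$ is admissible, so every network is globally Lipschitz.

**Definition 2.** An admissible $\rho$ is a *curved rectifier* if $a_-=0\ne a_+$ and $\rho$ is not piecewise linear. A *folding rectifier* is a non-monotone curved rectifier that is $C^2$ near some local extremum, not necessarily strict.

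GELU, SiLU, Mish and Hardswish are folding rectifiers.

If $\rho$ is $C^2$ near $z$ and $\rho'(z)\neq0$, put
$$\iota_h(t)=\frac{\rho(z+ht)-\rho(z)}{h\rho'(z)}.\tag{1}$$
Then $\iota_h$ tends to the identity locally uniformly as $h\to0$, as in Kidger and Lyons (2020). To *carry* a coordinate past some layers means to apply $\iota_h$ to it in each of them. This costs one neuron, fixes $0$ exactly, and has arbitrarily small error on a given compact set.

## 3 Minimum width for universal approximation on the whole space

**General activations.** The first theorem determines $w_{\min}$ within one for every admissible activation, and exactly when $d_y>d_x$.

**Theorem 1.** *For every admissible $\rho$,*
$$\max\{d_x,d_y\}\le w_{\min}\le\max\{d_x+1,d_y\}.$$
*If $\rho$ is also monotone, or maps $\mathbb R$ onto $\mathbb R$, or is even, then $w_{\min}=\max\{d_x+1,d_y\}$.*

The case of ReLU is Theorem 1 of Park et al. (2021).

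**Smooth non-monotone activations.** The lower bound for monotone activations rests on a maximum principle. That principle fails for GELU, since $\sum_i\mathrm{GELU}(x_i)$ has a strict minimum. A different obstruction gives the same width when $d_x\ge2$.

**Theorem 2.** *Let $\rho$ be GELU, SiLU or Mish. Then $w_{\min}=1$ if $d_x=d_y=1$, and $w_{\min}=\max\{d_x+1,d_y\}$ otherwise.*

**Activations that need less width than ReLU.** For curved rectifiers with a flat piece, monotonicity alone decides whether the extra neuron is needed.

**Theorem 3.** *Let $\rho$ be a curved rectifier that is constant on some open interval. Then*
$$w_{\min}=\begin{cases}\max\{d_x+1,d_y\}&\text{if $\rho$ is monotone},\\ \max\{d_x,d_y\}&\text{otherwise}.\end{cases}$$

Thus SiLU and its surrogate Hardswish have different minimum widths whenever $d_x\ge\max\{d_y,2\}$. In these dimensions their minimum widths on a cube agree.

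**One input variable.** Here no flat piece is needed.

**Theorem 4.** *If $\rho$ is a folding rectifier and $d_x=1$, then $w_{\min}=d_y$.*

In particular, one neuron per layer gives density in $L^p(\mathbb R)$, and hence in $L^p([0,1])$.

## 4 Tight upper bounds on minimum width

### 4.1 Coding scheme with exact zeros

Following Park et al. (2021), we encode the input as a scalar and then decode it. On the whole space, the exterior of a cube must also be encoded, with an integrable error. We achieve this by making the values at infinity exact zeros of each stage.

**Switch.** Let $J_1,\dots,J_N$ be disjoint compact intervals in a compact interval $I$, with assigned values $v_1,\dots,v_N\in\mathbb R$. Let $Z$ be a finite set of *marked points*, each lying in an interval of value $0$. A *switch* with tolerance $\delta$ is a network $h:\mathbb R\to\mathbb R$ such that

- $|h-v_j|\le\delta$ on $J_j$ for every $j$;
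- $h(I)\subset[\min_j v_j-\delta,\max_j v_j+\delta]$;
- $h(t)=O(|t-z|^2)$ as $t\to z$, for every $z\in Z$.

Put $\omega=1$ if $\rho$ is a folding rectifier, and $\omega=2$ otherwise. The next lemma is proved in Appendix A.2.

**Lemma 5.** *Switches of width $\omega$ exist for all data and all $\delta>0$.*

**Encoder.** Divide $[0,1]$ into $N$ equal subintervals, and $C=[0,1]^n$ into the corresponding $N^n$ cells. By *cores* we mean compact intervals in the interiors of these subintervals, or products of such intervals. Cores can be chosen to omit arbitrarily little measure.

A *code* is a function $\kappa:\mathbb R^n\to\mathbb R$ that vanishes off $C$ and takes distinct nonzero constant values on the cells. Cell boundaries are ignored. Width $w$ *admits encoders* if for every $N$ there is a code $\kappa$ with the following property: for every $\delta>0$, some decaying network $g$ of width $w$ satisfies
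$$\mu\{|g-\kappa|>\delta\}\le\delta.$$

**Decoder.** The encoder may decay too slowly to lie in $L^p$. However, a switch with marked point $0$ doubles the decay exponent and preserves the codewords approximately. Iterating it gives the following lemma, proved in Appendix A.3.

**Lemma 6.** *If width $w$ admits encoders, then $w_{\min}\le\max\{w,\omega,d_y\}$.*

### 4.2 Upper bound for admissible activations (Theorem 1)

Let $\nu(x)\in\{1,\dots,N\}^n$ be the index of the cell containing $x\in C$. We build the encoder from two parts, constructed in Appendices A.4 and A.5.

**Lemma 7 (locator).** *For every $N$ and $\delta>0$ there is a network $u:\mathbb R^n\to\mathbb R^n$ of width $n+1$ such that $\min_i|u_i|$ decays and, outside a set of measure at most $\delta$,*
$$|u-\nu|\le\delta\ \text{ on }C,\qquad \min_i|u_i|\le\delta\ \text{ off }C.$$

**Lemma 8 (gate).** *For every $N$ there is a network $A:\mathbb R^n\to\mathbb R$ of width $n+1$ that vanishes on all coordinate hyperplanes and is injective and nonzero on $\{1,\dots,N\}^n$.*

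Let $L$ be a Lipschitz constant of $A$. Then $|A(u)|\le L\min_i|u_i|$, so $A\circ u$ decays. Define $\kappa=A\circ\nu$ on $C$ and $\kappa=0$ elsewhere. Outside a set of measure at most $\delta$, we have $|A\circ u-\kappa|\le L\delta$. Since $A$ does not depend on $\delta$, width $n+1$ admits encoders. Lemma 6 gives the upper bound in Theorem 1.

### 4.3 Upper bounds for folding rectifiers (Theorems 3 and 4)

Let $\rho$ be a folding rectifier, scaled so that $a_+=1$. Then $\rho_\lambda(t)=\rho(\lambda t)/\lambda$ tends to ReLU uniformly on $\mathbb R$ as $\lambda\to\infty$. For large $\lambda$, the width-one network
$$\beta(t)=1-\rho_\lambda(1-\rho_\lambda(t))$$
is therefore uniformly close to $\min\{\max\{t,0\},1\}$. It approaches finite limits at $\pm\infty$ at a polynomial rate.

Follow $\beta$ by a width-one switch whose intervals are disjoint neighborhoods of $0$, the cores and $1$, with $I\supset\beta(\mathbb R)$. The result approximates any prescribed values on $(-\infty,0]$, the cores and $[1,\infty)$.

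**One input.** Prescribe $j$ on the $j$th core and $0$ on both half-lines, and mark the two limits of $\beta$. The resulting network decays, so width one admits encoders. Lemma 6 gives the upper bound in Theorem 4.

**A flat piece.** A non-monotone $\rho$ as in Theorem 3 is a folding rectifier, because interior points of its flat piece are local extrema. Let $b$ be its value there.

For $1\le i\le n$, let $q_i$ be a network as above, with value $(j-1)N^{i-1}$ on the $j$th core, value $N^n$ on both half-lines, and tolerance $1/(4n)$. It is bounded, and at least $-1/(4n)$ everywhere. After equalizing depths by carrying, we obtain a bounded network of width $n$ approximating $\sum_iq_i(x_i)$. On the cores of the cells it is within $1/3$ of distinct integers in $[0,N^n-1]$. Off $C$ it is at least $N^n-1/3$.

Fix $N^n$ points at which $\rho$ takes distinct values different from $b$. Use a switch to send the $1/3$-neighborhoods of those integers near these points, and the part of the range above $N^n-1/3$ into the flat piece. Then apply $\rho-b$. The result vanishes off $C$ and is arbitrarily close to a fixed code on the cores. So width $n$ admits encoders, and Lemma 6 gives $w_{\min}\le\max\{d_x,d_y\}$.

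The remaining assertions of Theorems 3 and 4 follow from Theorem 1.

## 5 Tight lower bounds on minimum width

The lower bounds in Theorem 1 are proved in Appendix B.1. In this section $\rho$ is GELU, SiLU or Mish, and $n\ge2$. We show that **every scalar network of width $n$ in $L^p(\mathbb R^n)$ is zero**. Together with Theorems 1 and 4, this proves Theorem 2.

### 5.1 Networks that vanish on the coordinate hyperplanes

Let $f$ be such a network, padded so that each hidden layer has exactly $n$ neurons. A Lipschitz function in $L^p$ tends to zero at infinity. If the first weight matrix is singular, then $f$ is constant along parallel lines, and so $f=0$. Otherwise, an affine change of variables gives
$$f(x)=g(\rho(x_1),\dots,\rho(x_n)),$$
where $g$ has width $n$. Let $x_i\to-\infty$, so that $\rho(x_i)\to0$. It follows that $g$ vanishes on an open subset of $H_i=\{y:y_i=0\}$, and by analyticity on all of $H_i$.

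The next lemma, proved in Appendix B.2, shows that a nonzero $g$ with this property must use a critical point of the activation.

**Lemma 9.** *Let $\sigma:\mathbb R\to\mathbb R$ be real analytic and $n\ge2$. Let $g:\mathbb R^n\to\mathbb R$ be a $\sigma$ network with $n$ neurons per hidden layer that vanishes on every $H_i$. If $\sigma'$ is nonzero at every pre-activation computed at input $0$, then $g=0$.*

Our three activations do have critical points. We will perturb the activation so as to avoid them while keeping $g$ zero on each $H_i$.

### 5.2 Deforming the activation

Define real vector spaces of functions of $t\in\mathbb R$ by
$$V_{-1}=\mathbb R,\qquad V_0=\operatorname{span}\{1,t\},\qquad V_{\ell+1}=V_\ell+\operatorname{span}\{\rho(u):u\in V_\ell\}.$$
Their union $V$ contains the restriction of every neuron to every line.

GELU and SiLU satisfy $\rho(-u)=\rho(u)-u$. For them, let $U_\ell$ contain one member of each pair $\pm u$ in $V_\ell\setminus V_{\ell-1}$. For Mish, let $U_\ell=V_\ell\setminus V_{\ell-1}$. The following lemma is proved in Appendix B.3.

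**Lemma 10.** *For each $\ell\ge0$, the functions $\rho(u)$, $u\in U_\ell$, are linearly independent modulo $V_\ell$.*

Hence $1$, $t$ and the functions $\rho(u)$, $u\in\bigcup_\ell U_\ell$, form a basis of $V$.

Let $S$ be the finite set of pre-activations of $g$ at input $0$. Put
$$\pi(t)=t^2\prod_{a\in\{|s|:\,s\in S\}\setminus\{0\}}(t^2-a^2),\qquad \rho_\varepsilon=\rho+\varepsilon\pi.$$
Let $g_\varepsilon$ have the weights of $g$ and the activation $\rho_\varepsilon$. Since $\pi$ vanishes on $S$, the pre-activations at input $0$ are unchanged. Also $\rho'(0)\ne0$, and $\pi'(s)\neq0$ for $s\in S\setminus\{0\}$. Thus $\rho_\varepsilon'$ has no zero in $S$ for small $\varepsilon\ne0$.

Define a linear map $\Lambda$ from $V$ to functions on $\mathbb R$, recursively on the basis, by $\Lambda1=1$, $\Lambda t=t$ and
$$\Lambda\rho(u)=\rho_\varepsilon(\Lambda u).\tag{2}$$
Equation (2) then holds for every nonconstant $u\in V$. For Mish this is immediate. For GELU and SiLU it follows from $\rho_\varepsilon(-v)=\rho_\varepsilon(v)-v$, which holds because $\pi$ is even. Equation (2) also holds for constants $u\in S$.

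Restrict $g$ to a line $t\mapsto ty$ with $y\in H_i$. A pre-activation that is constant on this line belongs to $S$, so (2) applies to every neuron. Induction on the layers gives
$$g_\varepsilon(ty)=\Lambda\big(g(ty)\big)=\Lambda0=0.$$
So $g_\varepsilon$ vanishes on every $H_i$, and Lemma 9 gives $g_\varepsilon=0$ for small $\varepsilon\ne0$. Letting $\varepsilon\to0$ yields $g=0$, and hence $f=0$. This proves Theorem 2.

## 6 Conclusion

Width $\max\{d_x+1,d_y\}$ suffices on the whole space for all admissible activations, and it is the exact minimum for the monotone ones. For non-monotone activations the answer depends on finer structure, as SiLU and Hardswish show. For admissible activations outside our exact results and $d_y\le d_x$, we do not decide between $d_x$ and $d_x+1$. Non-Lipschitz activations such as squared ReLU are not covered.

# Appendix

## A Proofs of upper bounds

### A.1 Approximation on compact sets

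Call a continuous map *$w$-approximable* if, on each compact subset of its open domain, it is a uniform limit of networks of width $w$. This property is preserved by composition and by locally uniform limits. By (1), the identity is $1$-approximable.

The next lemma uses familiar devices: discretized flows (Cai, 2023), oblique projections (Kim et al., 2024) and max-min strings (Hanin and Sellke, 2017).

**Lemma 11.**

*(a) If $\rho$ is not piecewise linear, then $t\mapsto1/t$ is $1$-approximable on $(0,\infty)$. If $\rho$ is piecewise linear, then ReLU is $1$-approximable.*

*(b) For every continuous $\varphi$, the map $(x,y)\mapsto y+\varphi(x)$ is $2$-approximable.*

*(c) For $m\ge2$, every map from a finite subset of $\mathbb R$ to $\mathbb R^m$ can be approximated by networks of width $m$.*

*Proof.* (a) If $\rho'\rho''=0$ on all the $C^2$ pieces, then $(\rho')^2$ is constant on each, and $\rho$ is piecewise linear. Otherwise choose $z$ in (1) with $\rho'(z)\rho''(z)\neq0$. Then $\iota_h(t)=t+cht^2+o(h)$ locally uniformly, with $c\neq0$. Take $h=-1/(cj)$. By convergence of Euler's method for $\dot t=-t^2$, the $j$-fold iterate of $\iota_h$ tends to $t/(1+t)=1-1/(1+t)$ locally uniformly on $(-1,\infty)$. Affine changes give $1/t$.

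If $\rho$ is piecewise linear, zoom in on a breakpoint, reflecting and scaling as needed. This shows that a function $\chi$ with $\chi(t)=t$ for $t\ge0$ and $\chi(t)=\alpha t$ for $t<0$ is $1$-approximable, for some $\alpha\in[-1,1)$. The map $\chi(t+R/2)-R/2$ fixes $[0,\infty)$ pointwise and sends $[-R,0]$ into $[-\theta R,0]$, where $\theta=(1+\max\{\alpha,0\})/2<1$. Composing these maps for $R,\theta R,\theta^2R,\dots$ approximates ReLU on $[-R,\infty)$.

(b) Suppose $\rho$ is not piecewise linear, and let $|x|\le R<c$. Replace $x$ by $1/(x+c)$, add a multiple of it to $y$, and restore $x$. The closed span of the functions $1/(x+c)$, $c>R$, contains their derivatives in $c$, so it is $C([-R,R])$ by Stone–Weierstrass. Hence even the map $(x,y)\mapsto(x,y+\varphi(x))$ is $2$-approximable.

Suppose $\rho$ is piecewise linear. We may assume that $x\in[c_0,c_r]$ and that $\varphi$ is affine with slope $\lambda_j$ on $[c_{j-1},c_j]$. For $j=1,\dots,r$, apply
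$$(x,y)\mapsto\big(x',(y+\lambda_jx)-\lambda_jx'\big),\qquad x'=\max\{x,c_j\}.$$
Each step is $2$-approximable and preserves $y+\varphi(x)$. At the end $x=c_r$, so adding $\varphi(c_r)$ to the second coordinate gives the result.

(c) We first claim that on a finite set, every map $x\mapsto(x,\varphi(x))$ can be approximated with width $2$. If $\rho$ is not piecewise linear, this was shown in (b). Otherwise start from $(x,0)$ and treat the points in increasing order. At the point $x_j$, replace $y$ by $\max\{y,\ell(x)\}$ or $\min\{y,\ell(x)\}$, where $\ell$ is affine and $\ell(x_j)=\varphi(x_j)$. Use the maximum with a large positive slope if the current value is too small, and the minimum with a large negative slope otherwise. Earlier points are unaffected, which proves the claim.

Now perturb the target vectors so that their first coordinates are distinct. Compute the first coordinate by (b). Append the others one at a time as functions of the first, carrying those already computed. The width is at most $m$. ∎

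### A.2 Proof of Lemma 5

**No marked points.** For $\omega=2$, apply Lemma 11(b) to a continuous interpolant of the values.

Let $\rho$ be a folding rectifier. Then ReLU, and hence clipping to an interval, is $1$-approximable by rescaling $\rho$. We claim that for $c<c'<v<L$, some $1$-approximable map $T$ equals $v$ on $(-\infty,c]$ and is arbitrarily close to the identity on $[c',L]$.

Translate so that $c=0$. By Lemma 11(a), $m_\varepsilon(t)=-1/(t+\varepsilon)$ on $(-\varepsilon,\infty)$ and its inverse are $1$-approximable. Since $\rho$ is not monotone, it takes each value in some interval at least twice. Sard's theorem therefore gives $C^2$ points $z'<z$ with $\rho(z')=\rho(z)$ and $\rho'(z')\rho'(z)\ne0$. Use this $z$ in (1), with $h=\varepsilon s$. Then
$$\iota_h(m_\varepsilon(0))=\frac{\rho(z-s)-\rho(z)}{\varepsilon s\rho'(z)}.$$
The numerator changes sign at $s=z-z'$, while $m_\varepsilon(v)$ stays bounded as $\varepsilon\to0$. So for small $\varepsilon$, some $s$ in a fixed small neighborhood of $z-z'$ satisfies $\iota_h(m_\varepsilon(0))=m_\varepsilon(v)$. Set
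$$T=m_\varepsilon^{-1}\circ\operatorname{clip}_{[m_\varepsilon(c'),\,m_\varepsilon(L)]}\circ\iota_h\circ m_\varepsilon\circ\mathrm{ReLU}.$$
Then $T=v$ on $(-\infty,0]$. As $\varepsilon\to0$, we have $h\to0$, and the clipping interval stays in a compact subset of $(-\infty,0)$. So $T$ tends uniformly to the identity on $[c',L]$, proving the claim.

Order the intervals $J_j$ from left to right, and choose $M$ so that every $M+v_j$ lies to the right of all of them. Fix $L>M+\max_jv_j$. For $j=1,\dots,N$, apply the claim with $v=M+v_j$ and with $c<c'$ just to the right of $J_j$. This step moves $J_j$ to $M+v_j$. It changes the later intervals and the points already placed arbitrarily little. Finally subtract $M$, clip to $[\min v_j,\max v_j]$, and approximate the composition on $I$ by a network.

**Marked points.** There is a nonconstant network $U$ of width $\omega$ with two properties:

1. $U(t)=O(t^2)$ as $t\to0$.
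2. For all small $c,c'$, some $s$ between $-c$ and $-c'$ satisfies $U(c+s)=U(c'+s)$.

For $\omega=2$, take the even function $U(t)=\rho(z+t)+\rho(z-t)-2\rho(z)$. It is nonconstant for some $C^2$ point $z$, since otherwise $\rho$ would satisfy Jensen's equation and be affine. For $\omega=1$, take $U(t)=\rho(z+t)-\rho(z)$ at the local extremum in Definition 2. Property 2 then follows from the intermediate value theorem.

First use an unmarked switch to put all intervals of value $0$ into one interval $J_0$, and the others into separate intervals. Choose points $t_j$ for which the $U(t_j)$ are distinct and nonzero. A *round* consists of an unmarked switch sending $J_0$ very near $0$ and the other intervals very near the $t_j$, followed by $t\mapsto U(t+s)$ with $s$ small. After a round, the images again lie in disjoint intervals.

As long as the marked points have at least two distinct images, use a round and property 2 to identify two of them. When only one image remains, perform one more round, choosing $s$ so that this point enters $U$ at $0$. All preceding layers are Lipschitz, so the network $P$ built so far satisfies $P(t)=O(|t-z|^2)$ at every $z\in Z$.

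Let $h_0$ be an unmarked switch, on an interval containing $P(I)$, that assigns the required values to the current intervals with tolerance $\delta/2$. Then $h=h_0\circ P-h_0(0)$ is the desired switch. ∎

### A.3 Proof of Lemma 6

By density of step functions and an affine change of variables, it suffices to approximate an $f^*$ that vanishes off $C$ and is constant on cells. Let $c_0=0,c_1,\dots,c_M$ be the values of the code $\kappa$, and $v_0=0,v_1,\dots,v_M$ the corresponding values of $f^*$. Fix $\varepsilon>0$.

There is a network $D$ of width $\max\{\omega,d_y\}$ with $D(0)=0$ and $|D(c_j)-v_j|<\varepsilon$. To obtain it, use Lemma 5 if $d_y=1$ and Lemma 11(c) otherwise, and subtract the value at $0$. Choose $r\in(0,1)$ so that the intervals $J_j=[c_j-r,c_j+r]$ are disjoint and $|D-v_j|<\varepsilon$ on $J_j$. Put
$$I=[\min c_j-1,\max c_j+1],\qquad B=\sup_I|D|+\max_j|v_j|.$$

Let $S$ be a switch on $I$ with intervals $J_j$, values $c_j$, tolerance $r$ and marked point $0$. Then $S(J_j)\subset J_j$ and $S(I)\subset I$. Choose $\delta\in(0,r)$ with $|S(t)|\le t^2/(2\delta)$ for $|t|\le\delta$. The iterates of $S$ satisfy
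$$|S^k(t)|\le2\delta\big(|t|/(2\delta)\big)^{2^k}\qquad(|t|\le\delta).\tag{3}$$

Take a decaying network of width $w$ that is within $r$ of $\kappa$ outside a set $E$ with $B^p\mu(E)\le\varepsilon^p$. It is bounded. Follow it by a switch on an interval containing its range, with the same intervals, values and marked point as $S$, and tolerance $\delta$. This gives a decaying network $g$ with range in $I$ and $|g-\kappa|\le\delta$ off $E$.

Let $f_k=D\circ S^k\circ g$. Its error is at most $\varepsilon$ on $C\setminus E$ and at most $B$ on $E$. By (3),
$$\|f_k-f^*\|_p^p\le2\varepsilon^p+\big(2\delta\operatorname{Lip}(D)\big)^p\int_{\mathbb R^n\setminus(C\cup E)}\Big(\frac{|g|}{2\delta}\Big)^{p2^k}d\mu.$$
The base of the power is at most $1/2$ and decays. So the integral is finite for large $k$, and it tends to zero by dominated convergence. ∎

### A.4 Proof of Lemma 7

Replacing $\rho(t)$ by $c\rho(\pm t)$, with $c\ne0$, does not change the class of networks. We distinguish two cases.

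#### Case 1: $a_-a_+=0$

**Bounded features.** There is a bounded nonconstant network $\beta$ of width one that approaches limits $\beta_\pm$ at $\pm\infty$ at a polynomial rate. If $a_-=a_+=0$, take $\beta=\rho$. Otherwise normalize to $a_-=0$, $a_+=1$, and take $\beta(t)=\rho(c-\rho(t))$ with $c$ large, a device also used by Luo et al. (2025). Let $K$ be the closure of $\beta(\mathbb R)$.

The function $\beta$ is $C^2$ outside a closed set with finite image. By Sard's theorem it takes a value $y^*\ne\beta_\pm$ at all of whose preimages it is $C^2$ with nonzero derivative. The set $P=\beta^{-1}(y^*)$ is compact and discrete, hence finite. Translate the argument of $\beta$ so that $0\in P$.

Choose a linear form $\ell$, with nonzero first coefficient, such that $\ell(x)\notin P$ for all $x\in P^n\setminus\{0\}$. These conditions exclude only finitely many hyperplanes of forms. Choose $\theta>0$ with $|\beta\circ\ell-y^*|>2\theta$ on $P^n\setminus\{0\}$. A sufficiently small open interval $W\ni y^*$ then has the following properties.

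- It does not contain $\beta_\pm$.
- Its preimage is a disjoint union of intervals $T_q\ni q$, $q\in P$, each mapped homeomorphically onto $W$.
- We have $|\beta\circ\ell-y^*|<\theta$ on $T_0^n$, and $|\beta\circ\ell-y^*|>2\theta$ on every other box $\prod_iT_{q_i}$.

We construct the locator for the cube $T_0^n$. A fixed affine rescaling then gives it for $C$. Let $W_1,\dots,W_N\subset W$ be the images under $\beta$ of the cores in $T_0$.

**The network.** First compute $y_0=\beta(\ell(x))$ and $y_i=\beta(x_i)$ for $1\le i\le n$. This has width $n+1$, and all coordinates are now bounded.

Choose $M$ larger than the length of $K$, and a continuous $\varphi$ equal to $0$ on $K\setminus W$ and to $Mj$ on $W_j$. By Lemma 11(b), some width-two network $Q$ is arbitrarily close to $y_0+\varphi(y_1)$ on $K^2$. Follow $Q$ by a switch that assigns these values on small disjoint neighborhoods:
$$K\mapsto0,\qquad Mj+\{y\in K:|y-y^*|\le\theta\}\mapsto j,\qquad Mj+\{y\in K:|y-y^*|\ge2\theta\}\mapsto0.$$
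Mark the points of $Q(\{\beta_-,\beta_+\}^2)$, which lie near $K$. The output is $u_1$. Meanwhile carry $y_2,\dots,y_n$.

One neuron is now free. For $i=2,\dots,n$ in turn, apply a switch to the carried $y_i$, with value $0$ near $K\setminus W$ and value $j$ near $W_j$. Mark the images of $\beta_\pm$ under the preceding carrying maps. The output is $u_i$. Carry all other coordinates. The width stays at most $n+1$.

**Accuracy.** Let $E$ be the set where all of $y_1,\dots,y_n$ lie in $W$ but at least one lies outside $\bigcup_jW_j$. By the second property of $W$, enlarging the cores makes $\mu(E)$ arbitrarily small.

Let $x\notin E$. If $y_i\notin W$ for some $i\ge1$, then $x\notin T_0^n$ and $u_i$ is near zero. Otherwise $x$ lies in a box $\prod_iT_{q_i}$. On $T_0^n$, the vector $u$ is near $\nu$. On any other box, $u_1$ is near zero.

**Decay.** For $i\ge2$, the output $u_i$ is a Lipschitz function of $y_i$ that vanishes at $\beta_\pm$. The output $u_1$ is a Lipschitz function of $(y_0,y_1)$ that vanishes on $\{\beta_-,\beta_+\}^2$. Hence $\min_i|u_i|=O(d(x)^{-\gamma})$, where
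$$d(x)=\max\big\{\min\{|x_1|,|\ell(x)|\},|x_2|,\dots,|x_n|\big\}.$$
The function $d$ is continuous, positively homogeneous and positive away from $0$. So $d(x)\ge c|x|$ for some $c>0$, and $\min_i|u_i|$ decays.

#### Case 2: $a_-a_+\ne0$

Normalize to $a_+=1$ and write $\alpha=a_-$. Let $k(t)=t$ for $t\ge0$ and $k(t)=\alpha t$ for $t<0$. Since $\rho-k$ is bounded, $\rho(\lambda t)/\lambda\to k(t)$ uniformly on $\mathbb R$. In a network using both $\rho$ and $k$, we may therefore replace $k$ by $\rho(\lambda\,\cdot)/\lambda$ with arbitrarily small error at every neuron, uniformly over all inputs.

Say that a map $G$ *grows* if $|G(x)|\ge c|x|-c'$ for some $c,c'>0$. Bounded errors preserve this property.

**Step 1: the first layer.** If $\alpha=1$, put $Y(x)=x$. Otherwise let $x_0=n-\sum_{i=1}^nx_i$, and let $\Delta=\{x_0,\dots,x_n\ge0\}$. This simplex contains $C$. Put
$$s(x)=\sum_{i=0}^n\mathrm{ReLU}(-x_i)=\frac{\sum_{i=0}^nk(x_i)-n}{1-\alpha},\qquad Y_i(x)=k(x_i)+(M+|\alpha|)s(x)\quad(1\le i\le n),$$
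where $M>0$. Then $Y$ uses one layer of $n+1$ neurons with activation $k$. It equals $x$ on $\Delta$ and satisfies $Y_i\ge Ms\ge0$. The function $s$ is positive off $\Delta$ and grows. So $Y$ grows, and
$$\mu\{x\notin\Delta:Y_1(x)\le2\}\to0\qquad(M\to\infty).\tag{4}$$
For every $\alpha$, we have $k(Y_i)=Y_i$ everywhere.

**Step 2: stretching the exterior of an interval.** For all $R,\eta>0$, there is a growing network $G:\mathbb R\to\mathbb R$ of width two such that
$$|G(t)-t|\le\eta\ \text{ on }[0,1],\qquad |G|\ge R\ \text{ off }[-\eta,1+\eta].$$
It suffices to construct $G$ using both $\rho$ and $k$. If $\alpha\neq1$, take $Y$ from Step 1 with $n=1$ and $M$ large.

If $\alpha=1$, then $r(t)=\rho(t)-t$ is bounded, Lipschitz and nonconstant. For large $\tau$, the time-$\tau$ flow of $v_0(t)=t-\operatorname{clip}_{[0,1]}(t)$ fixes $[0,1]$, sends $-\eta$ below $-R-1$, and sends $1+\eta$ above $R+1$.

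By Leshno et al. (1993), finite sums $v(t)=\sum_ic_ir(a_it+b_i)$ are dense in the continuous functions on any compact interval, because $r$ is continuous and nonpolynomial. By Gronwall's inequality, we can choose such a $v$ whose time-$\tau$ flow is arbitrarily close to that of $v_0$ on $[-\eta,1+\eta]$. This flow is the limit, as $j\to\infty$, of $j$ cycles through the Euler steps
$$t\mapsto t+(\tau/j)\,c_i\,r(a_it+b_i).$$
Each step has width two and differs from the identity by a bounded function. For large $j$, each is increasing on all of $\mathbb R$. Their composition is the required $G$.

**Step 3: one coordinate.** The width-two network $\beta(t)=\rho(t+1)-\rho(t)$ tends to $\alpha$ at $-\infty$ and to $1$ at $+\infty$, at a polynomial rate. It is not constant, since otherwise $\rho(t)-t$ would be periodic with a limit, making $\rho$ affine. Choose $t_1,\dots,t_N$ so that the $\beta(t_j)$ are distinct and lie outside $\{\alpha,1\}$. Let $h$ be a switch with value $j$ near $\beta(t_j)$ and value $0$ near the marked points $\alpha$ and $1$.

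Let $H$ be a switch sending a neighborhood of the $j$th core very near $t_j$. An arbitrarily small change of its weights makes $H$ grow, as follows. Pad its hidden layers to two neurons, and make the first weight vector nonzero and the inner matrices invertible. Deleting the biases and replacing $\rho$ by $k$ changes $H$ by a bounded function and makes it positively homogeneous. Since $k$ vanishes only at $0$, the last hidden layer of this homogeneous network is nonzero at the inputs $\pm1$. Choose the output weights orthogonal to neither of these two vectors.

Put $q=h\circ\beta\circ H\circ G$, with $R$ large and $\eta<1$ small. This width-two network decays. It is as close as we wish to $j$ on the $j$th core, and to $0$ off $[-\eta,1+\eta]$.

**Step 4: all coordinates.** Compute $Y$ and apply $q$ to its coordinates one at a time. Pass the waiting coordinates through $k$, which preserves them. Carry the finished coordinates, which are bounded. The width is $n+1$. Finally replace $k$ by $\rho(\lambda\,\cdot)/\lambda$ with $\lambda$ large.

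The $i$th copy of $q$ receives $Y_i$ up to a uniformly small error. Since $Y$ grows, $q$ decays and carrying fixes $0$, the function $\min_i|u_i|$ decays. The accuracy requirements can fail only on the part of $[-\eta,1+\eta]^n$ outside the cores and, if $\alpha\ne1$, on the set in (4). Both sets can be made arbitrarily small in measure. ∎

### A.5 Proof of Lemma 8

For $n=1$, take the identity. For $n\ge2$, choose $C^2$ points $s,s'$ with $\rho'(s)\ne\rho'(s')$. Put $z=2s-s'$ and
$$B(u,v)=\rho(z+u+v)-\rho(z+u)-\rho(z+v)+\rho(z).$$
This network has width three and vanishes on both axes. At $u=v=s'-s$, both partial derivatives equal $\rho'(s')-\rho'(s)\ne0$. So on some open rectangle, $B$ is nonzero and strictly monotone in each variable. There choose distinct $v_1,\dots,v_M$, and then distinct $u_1,\dots,u_M$ sufficiently close together. The $M^2$ values $B(u_i,v_j)$ are distinct and nonzero.

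Let $X,X'\subset\mathbb R\setminus\{0\}$ have at most $M$ elements each. Using switches with marked point $0$, move the points of $X$ near distinct $u_i$ and those of $X'$ near distinct $v_j$. Treat one coordinate at a time, carrying the other, and then apply $B$. The resulting network has width three, vanishes on both axes, and is injective and nonzero on $X\times X'$.

Merge the $n$ coordinates successively with such networks, carrying those not yet used. Carrying fixes $0$ and keeps the relevant finitely many points distinct and nonzero. The width is at most $3+(n-2)=n+1$. ∎

## B Proofs of lower bounds

### B.1 Proof of the lower bounds in Theorem 1

**Any activation.** A network of width less than $d_x$ is constant along parallel lines, so it lies in $L^p$ only if it is zero almost everywhere. A network in $L^p$ of width less than $d_y$ takes values in a hyperplane $\{y:e\cdot y=b\}$ with $|e|=1$, and integrability forces $b=0$. Its distance from $f^*$ is at least $\min_{|e|=1}\|e\cdot f^*\|_p$. This is positive if the components of $f^*$ are linearly independent. Thus $w_{\min}\ge\max\{d_x,d_y\}$.

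To exclude width $n=d_x$, it suffices to consider one output component. Let $f\in L^p(\mathbb R^n)$ have $n$ neurons per hidden layer. Being Lipschitz, it tends to zero at infinity.

**Monotone activations.** We use approximation by injective layers, as in Johnson (2019). Assume $\rho$ is nondecreasing. Replace it by $\rho(t)+\varepsilon t$, perturb all square weight matrices to be invertible, and perturb the output weights to be nonzero. The resulting maps $\mathbb R^n\to\mathbb R$ are open, so their absolute values attain their maximum over any closed ball on its boundary. This property passes to the locally uniform limit $f$. Hence $f=0$.

**Surjective activations.** If every affine map in $f$ has rank $n$, then $n=1$ and $f$ maps onto $\mathbb R$, which is impossible. Otherwise write $f=h\circ P\circ F$, where $P$ is the first affine map of rank less than $n$. The map $F:\mathbb R^n\to\mathbb R^n$ is continuous and surjective, so every nonempty fiber of $P\circ F$ is unbounded. Since $f$ is constant on these fibers, $f=0$.

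**Even activations.** If $f\ne0$, its first weight matrix is invertible. Let $R$ be the affine map of $\mathbb R^n$ that negates one first-layer pre-activation and preserves the others. Then $\det R=-1$ and $f\circ R=f$. Consequently $\|f^*\circ R-f^*\|_p\le2\|f-f^*\|_p$ for every $f^*$.

Take $f^*=\sum_{j=0}^n(j+1)\mathbf 1_{B_j}$, where the $B_j$ are disjoint equal balls around the vertices of a simplex. Choose them so small that all simplices with $j$th vertex in $B_j$ have the same orientation. If $2\|f-f^*\|_p<\mu(B_0)^{1/p}$, then $R$ maps some point of each $B_j$ into $B_j$. This forces $\det R>0$, a contradiction. ∎

**The example in Section 1.1.** Let $\rho(t)=t+\sin t$. Bohr almost periodic functions form an algebra closed under composition with continuous functions. By the addition formula for sine and induction, every neuron is an affine function plus an almost periodic one. Such a function tends to zero at infinity only if it vanishes. So no nonzero network lies in $L^p$, whatever its width.

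### B.2 Proof of Lemma 9

Since $n\ge2$, the output map has rank less than $n$. Factor the first affine map of rank less than $n$ through a linear surjection $P:\mathbb R^n\to\mathbb R^{n-1}$. This gives $g=h\circ P\circ F$, where $h$ is real analytic on $\mathbb R^{n-1}$ and $dF_0$ is invertible.

The kernel of $d(P\circ F)_0$ is a line. Since $\bigcap_iH_i=\{0\}$, some $H_i$ does not contain it. The restriction of $P\circ F$ to this $H_i$ is a local diffeomorphism at $0$. Thus $h$ vanishes on an open set, so $h=0$ and $g=0$. ∎

### B.3 Proof of Lemma 10

#### SiLU and Mish

Here $\rho(t)=t\,r(e^t)$, where
$$r(Y)=1-\frac1{Y+1}\quad\text{(SiLU)},\qquad r(Y)=1-\frac2{Y^2+2Y+2}\quad\text{(Mish)}.$$
By induction, $V_\ell$ is contained in the field $K_\ell=\mathbb R(t,e^v:v\in V_{\ell-1})$. We use the following theorem.

> **Ax (1971).** If analytic functions $w_1,\dots,w_k$ of one variable, $k\ge1$, are $\mathbb Q$-linearly independent modulo constants, then $\mathbb C(w_1,\dots,w_k,e^{w_1},\dots,e^{w_k})$ has transcendence degree at least $k+1$ over $\mathbb C$.

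If such functions $w_j$ belong to $V$, then $t,e^{w_1},\dots,e^{w_k}$ are algebraically independent. To see this, include them in a finite set $W\subset V$ with $W\subset\mathbb R(t,e^w:w\in W)$, which exists by induction on their levels. Extend them to a maximal family $w_1,\dots,w_{k'}$ in $W$ that is $\mathbb Q$-independent modulo constants. Every element of $W$ is algebraic over $\mathbb C(t,e^{w_1},\dots,e^{w_{k'}})$. By Ax's theorem, these $k'+1$ generators are algebraically independent.

Suppose that $\sum_ic_i\rho(u_i)=v\in V_\ell$, with distinct $u_i\in U_\ell$ and all $c_i\neq0$. The classes of the $u_i$ generate a free abelian subgroup of $V_\ell/V_{\ell-1}$. Let $w_1,\dots,w_k$ represent a basis, and write
$$u_i=m_i\cdot w+v_i,\qquad m_i\in\mathbb Z^k\setminus\{0\},\quad v_i\in V_{\ell-1}.$$
By the previous paragraph, the functions $X_j=e^{w_j}$ are algebraically independent over $K_\ell$. So $\sum_ic_iu_i\,r(e^{v_i}X^{m_i})=v$ is an identity of rational functions in $X$. We may substitute any positive constants for the $X_j$, since the denominators remain positive.

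Fix $t_0$ where the numbers $b_i=u_i(t_0)$ are nonzero and distinct, with distinct absolute values in the case of SiLU. This is possible by analyticity. Choose $\theta\in\mathbb R^k$ with all $\alpha_i=m_i\cdot\theta$ nonzero. Substituting $X_j=e^{w_j(t_0)+s\theta_j}$ and evaluating at $t_0$ gives
$$\sum_iA_i\,r(e^{b_i+\alpha_is})=v(t_0),\qquad A_i=c_ib_i\neq0.\tag{5}$$
This identity extends meromorphically to complex $s$. We compare poles, in the spirit of Fefferman (1994) and Vlačić and Bölcskei (2019).

The poles of $r(e^z)$ nearest the real axis are $\zeta$ and $\bar\zeta$, where $\zeta=\pi\mathrm i$ for SiLU and $\zeta=\frac12\log2+\frac34\pi\mathrm i$ for Mish. Choose $i$ with $|\alpha_i|$ maximal, and define $s_0$ by $b_i+\alpha_is_0=\zeta$. Suppose another term $j$ has a pole at $s_0$. Comparing imaginary parts gives $\alpha_j=\pm\alpha_i$. The plus sign would force $b_j=b_i$, so
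$$\alpha_j=-\alpha_i,\qquad b_j=2\operatorname{Re}\zeta-b_i.$$
For SiLU this is excluded by the choice of $t_0$. For Mish there is at most one such $j$. With $Y=e^{b_i+\alpha_is}$, the two terms then sum to
$$A_ir(Y)+A_jr(2/Y)=A_i+A_j-\frac{2A_i+A_jY^2}{Y^2+2Y+2}.$$
At $s_0$ we have $Y^2=-2\mathrm i$, so the numerator is nonzero. In every case the left side of (5) has a pole at $s_0$, a contradiction.

#### GELU

We use classical arguments from integration in finite terms (see Rosenlicht, 1972). All fields below consist of meromorphic functions on $\mathbb C$ and contain the constants. We need Ostrowski's theorem.

> **Ostrowski (see Kolchin, 1968).** Let $F$ be such a field, closed under differentiation. If meromorphic functions $y_1,\dots,y_k$ have derivatives in $F$ and are algebraically dependent over $F$, then a nontrivial $\mathbb C$-linear combination of them lies in $F$.

Write $e_u=e^{-u^2/2}$ and $I_u=\Phi(u)$, so that $I_u'=(2\pi)^{-1/2}u'e_u$. Define
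$$F_0=\mathbb C,\quad\mathcal X_0=\{t\},\qquad K_\ell=F_\ell(\mathcal X_\ell),\qquad F_{\ell+1}=K_\ell(e_u:u\in U_\ell),\quad \mathcal X_{\ell+1}=(I_u)_{u\in U_\ell}.$$
By induction, $V_\ell\subset\mathbb C[\mathcal X_0,\dots,\mathcal X_\ell]$, these fields are closed under differentiation, and the members of $\mathcal X_\ell$ have derivatives in $F_\ell$.

We prove that $\mathcal X_\ell$ is algebraically independent over $F_\ell$ for every $\ell$. This implies the lemma, because $\rho(u)=uI_u$ and $V_\ell\subset F_{\ell+1}$.

The assertion is clear for $\ell=0$. Assume it up to $\ell$, and write $K=K_\ell$. Let $\deg$ denote total degree in $\mathcal X_\ell$, and take leading coefficients with respect to a monomial order refining degree. Differentiation does not increase degree, and on the top-degree terms it acts only on coefficients. Each $u\in V_\ell\setminus V_{\ell-1}$ has degree one.

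**(i) A polynomial $Q\in F_\ell[\mathcal X_\ell]$ of positive degree does not divide $Q'$.** Scaling by $F_\ell$ does not affect this assertion, so let the leading coefficient be $1$. The leading monomial is then absent from $Q'$. Divisibility would force $Q'=0$, making $Q$ a constant function. This contradicts algebraic independence.

**(ii) For distinct $u,v\in U_\ell$, we have $e_u/e_v\notin K$.** The quotient is $e^P$, where $P=-\frac12(u-v)(u+v)$. Both factors are nonzero, and at least one has degree one. For $\ell=0$, the assertion holds because the exponential of a nonconstant polynomial is not rational.

For $\ell\ge1$, the factors have coefficients in the polynomial ring $\mathbb C[\mathcal X_0,\dots,\mathcal X_{\ell-1}]$. A factor of degree one has leading coefficient $cw$, with $c\ne0$ and $w\in U_{\ell-1}$. So the leading coefficient of $P$ is nonconstant, and $\deg P'=\deg P\ge1$. If $e^P=Q_1/Q_2$ with polynomials $Q_1,Q_2$, then $P'Q_1Q_2=Q_1'Q_2-Q_1Q_2'$. This is impossible by degree.

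**(iii) For $u\in U_\ell$ and $c\in\mathbb C\setminus\{0\}$, the equation $b'-uu'b=cu'$ has no solution $b\in K$.** Suppose an irreducible polynomial occurs to order $j\ge1$ in the reduced denominator of $b$. By (i), it occurs to order $j+1$ in that of $b'$, and the other terms cannot cancel it. So $b$ is a polynomial, and $b\ne0$. Then $uu'b$ has larger degree than both $b'$ and $u'$, a contradiction.

**(iv) A decomposition.** The ring $B=K[e_u^{\pm1}:u\in U_\ell]$ is the sum of the lines $Ke$, where $e$ ranges over the multiplicative group generated by the $e_u$. Each line is closed under differentiation.

Let $M\subset B$ be a $K$-subspace closed under differentiation. Suppose that $y_1+\dots+y_k\in M$, with nonzero $y_i$ in distinct lines. Then every $y_i$ lies in $M$. Indeed, the elements $\lambda_i=y_i'/y_i\in K$ are distinct, since equality would make $y_i/y_j$ constant. Also $\sum_{i\ge2}(\lambda_i-\lambda_1)y_i\in M$, so induction on $k$ applies.

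Taking $M=0$ shows that $B$ is the direct sum of its distinct lines. It also follows that a nonzero ideal closed under differentiation contains a unit, and so equals $B$.

**The induction step.** Suppose $\mathcal X_{\ell+1}$ is algebraically dependent over $F_{\ell+1}$. By Ostrowski's theorem, a nontrivial finite combination $\Theta=\sum_uc_uI_u$ lies in $F_{\ell+1}$, which is the fraction field of $B$. Since $\Theta'\in B$, the nonzero ideal $\{q\in B:q\Theta\in B\}$ is closed under differentiation. By (iv), $\Theta\in B$.

Choose $u$ with $c_u\neq0$, and let $be_u$ be the component of $\Theta$ in the line $Ke_u$. By (ii), comparing the components of $\Theta'$ in this line gives
$$b'-uu'b=(2\pi)^{-1/2}c_uu'.$$
This contradicts (iii), and the induction is complete. ∎
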